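# A Sharp Computational Threshold for Model Reduction in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**—Bisimulation metrics were introduced so that a large Markov decision process (MDP) could be replaced by a small one with nearly the same behavior. The generalized bisimulation metric (GBSM) of Tao, Xu, and You measures the error of such a replacement directly. Their bound for state aggregation multiplies the distance between merged states by the effective horizon $1/(1-\gamma)$. We prove that no efficient algorithm avoids this compounding unless P = NP, and we determine the exact constant. Greedy aggregation into $k$ states has at most $2/(1-\gamma)$ times the error of the best $k$-state MDP. For every fixed discount factor, any smaller factor is NP-hard to achieve. This holds even if the input is a deterministic MDP with $S$ states, the comparator has only $S^{\epsilon}$ states, and the algorithm may output an arbitrary stochastic model with $S^{1-\epsilon}$ states. For deterministic MDPs, the threshold is unchanged when the model only has to predict returns, and it becomes $2/(1-\gamma^L)$ when there are $S^{1/L}$ actions. When the error is measured from a single initial state, no constant factor is achievable.

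**Index Terms**—Markov decision process (MDP), bisimulation metric (BSM), state aggregation, hardness of approximation.

## I. Introduction

Planning and learning in a Markov decision process (MDP) become expensive as the state space grows, so a long-standing goal is to find a small model that behaves like a given large one. When the behavior must be preserved exactly, the smallest model is the bisimulation quotient, which is computable in polynomial time [1]. Exact equivalence rarely merges many states. This motivated approximate model reduction [2] and the bisimulation metric (BSM) of Ferns *et al.* [3], which was later extended to allow matching of actions [4] and applied to representation learning [5]. Recently, Tao *et al.* [6] developed the generalized BSM (GBSM) between arbitrary pairs of MDPs. It assigns an error to every small model, whether or not the model is obtained by merging states.

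However, the guarantee for aggregation deteriorates with the horizon. If every state lies within distance $\tilde\sigma$ of its representative, the aggregated MDP lies within $\tilde\sigma/(1-\gamma)$ of the original [6, Theorem 7]. The distance $\tilde\sigma$ already accounts for all future rewards. The additional factor arises because the aggregated model rounds its state again after every transition. This is an instance of the compounding error familiar from model-based reinforcement learning, where self-correcting and multi-step models have been proposed as remedies [7], [8]. Since the GBSM admits arbitrary models, one may hope that a better algorithm, perhaps with extra states or randomized transitions, comes within a constant factor of the best small model.

Several works have studied the complexity of related problems. Even-Dar and Mansour [9] proved that finding a minimal $\epsilon$-equivalent MDP is NP-hard and gave a bicriteria approximation algorithm. Bacci *et al.* [10] proved NP-hardness of finding the closest $k$-state Markov chain in the bisimilarity distance, and Kiefer and Tang [11] proved NP-completeness for approximate quotients. For automata that must agree with a partial specification, minimizing the number of states is hard both exactly [12] and approximately [13]. In metric clustering, where there are no dynamics, the best achievable factor in the error is 2 [14]. Computational limits on error amplification have also been found in learning misspecified autoregressive models from samples [15], [16]. To our knowledge, no earlier lower bound for reducing a known MDP grows with the horizon. Two questions therefore remain:

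*Q1: How closely can an efficient algorithm approach the error of the best $k$-state model?*

*Q2: Can the dependence on the horizon be removed by allowing many more than $k$ states?*

We answer both questions for every fixed discount factor. The contributions are as follows.

- We prove that the approximation threshold is exactly $2/(1-\gamma)$. The upper bound (Theorem 1) is a short combination of [6] and [14]. Our main result is the matching lower bound (Theorem 2), which persists when the state budget is raised from $S^\epsilon$ to $S^{1-\epsilon}$.
- We show unconditionally that the aggregation bound of [6] is tight against all such models (Corollary 2). We also obtain the same threshold for return prediction (Theorem 3), and we rule out every constant factor for a single initial state (Theorem 4).
- We determine how the threshold for deterministic MDPs changes with the number of actions, including the case of two actions (Theorems 5 and 6).

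## II. Preliminaries

We first recall the notions and results that are used below.

*Markov Decision Processes:* An MDP $\mathcal M=\langle\mathcal S,\mathcal A,\mathbb P,R,\gamma\rangle$ has finite state and action spaces, and we write $S=|\mathcal S|$. Inputs and outputs of algorithms are explicit tables of rational numbers. If $\mathcal M$ is deterministic, $F(s,a)$ denotes the next state. A *model* is any finite MDP $\mathcal N=\langle\mathcal U,\mathcal A',\mathbb P',R',\gamma\rangle$. All distances below scale linearly with the rewards, so the nonnegative rewards in our constructions can be rescaled to $[0,1]$.

*Generalized Bisimulation Metric:* For $d:\mathcal S\times\mathcal U\to\mathbb R_+$, let

$$\delta(d)((s,a),(u,b))=|R(s,a)-R'(u,b)|+\gamma W_1\big(\mathbb P(\cdot|s,a),\mathbb P'(\cdot|u,b);d\big),$$

where $W_1$ is the least expected value of $d$ over all couplings. The GBSM is the unique solution of

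$$d(s,u)=\max\Big\{\max_a\min_b\delta(d)((s,a),(u,b)),\ \max_b\min_a\delta(d)((s,a),(u,b))\Big\},\tag{1}$$

whose right-hand side is a $\gamma$-contraction in the maximum norm. Here we use the standard Hausdorff distance, as in [4]; its second term is printed in [6] with the two operators interchanged. The GBSM is symmetric, vanishes between a state and itself, and bounds the difference of optimal values. It also satisfies the triangle inequality across any three MDPs [6, Theorem 4], since the gluing lemma shows that each iteration of (1) preserves this inequality.

When $\mathcal A'=\mathcal A$, requiring $b=a$ gives the standard BSM $d^\sim$, and $d\le d^\sim$. If both MDPs are also deterministic, then

$$d^\sim(s,u)=\sup_{a_0,a_1,\dots}\ \sum_{t\ge0}\gamma^t\,|R(s_t,a_t)-R'(u_t,a_t)|,\tag{2}$$

where the two trajectories start at $s$ and $u$ and follow the same actions.

*Graph Coloring:* Our only source of hardness is the following theorem of Feige and Kilian [17], as derandomized by Zuckerman [18]. We write $\chi(G)$ for the chromatic number of $G$.

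**Lemma 1 (Hardness of coloring).** *For every $\theta\in(0,1/2)$, it is NP-hard to distinguish $n$-vertex graphs with $\chi(G)\le n^\theta$ from those with $\chi(G)\ge n^{1-\theta}$.*

By applying the lemma with $\theta/2$ and adding isolated vertices, we may assume that $n$ is a large power of any fixed integer greater than one.

## III. Approximation Threshold of Model Reduction

We now define the optimization problem and determine its approximability.

**Definition 1 (Reduction error).** *The error of a model $\mathcal N$ and the optimal error with budget $k$ are*

$$\mathrm{err}(\mathcal M,\mathcal N)=\max_{s\in\mathcal S}\min_{u\in\mathcal U}d(s,u),\qquad E_k(\mathcal M)=\inf_{\mathcal N:\,|\mathcal U|\le k}\mathrm{err}(\mathcal M,\mathcal N).$$

The infimum places no restriction on the actions, rewards, or transitions of the model.

**Theorem 1 (Greedy aggregation).** *Given any MDP $\mathcal M$ and an integer $k\ge1$, one can construct a model $\mathcal N$ with at most $k$ states and*

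$$\mathrm{err}(\mathcal M,\mathcal N)\le\frac{2}{1-\gamma}E_k(\mathcal M)$$

*in time polynomial in the input size and $1/(1-\gamma)$.*

*Proof Sketch.* Farthest-first selection [14] gives $k$ representatives with covering radius at most $2E_k(\mathcal M)$, by the inter-MDP triangle inequality. The aggregation bound of [6] then applies. The full proof is in Appendix A. ∎

Our main theorem shows that this algorithm is optimal.

**Theorem 2 (Hardness of model reduction).** *Fix rationals $\gamma\in(0,1)$ and $\epsilon\in(0,1/2)$. Given a rational $\eta>0$ and a deterministic MDP $\mathcal M$ with $S$ states, $S$ actions, and discount factor $\gamma$, it is NP-hard to distinguish between*

$$E_{S^{\epsilon}}(\mathcal M)\le\eta\qquad\text{and}\qquad E_{S^{1-\epsilon}}(\mathcal M)\ge(1-\epsilon)\,\frac{2}{1-\gamma}\,\eta.\tag{3}$$

*In the first case, the model can be taken to be deterministic, to have action space $\mathcal A$, and to have error at most $\eta$ under $d^\sim$.*

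*Proof Sketch.* Suppose that the MDP stores a vertex of a graph, and that the next action names a clique and asks which of its members was stored. A model that remembers only the color of the vertex is uncertain about at most one member. If the graph has no small coloring, some clique leaves the model uncertain about every member. This yields a gap of 2. Simple repetition does not enlarge the gap, because errors then accumulate in both cases.

To separate the two cases, we record the answers in counters and let each action discard all but a fraction $1/r$ of them. The MDP stores a separate vertex for each possible choice of surviving counters. A model with one inaccurate counter can afford to remember exactly those vertices whose choice preserves that counter. It thus makes a new error only when its old error is discarded.

Without a small coloring, we show that any model can be driven so that one hidden counter is incremented in every round. Its location stays independent of the model's state, and the errors of all rounds add up. The full proof is in Appendix B. ∎

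**Corollary 1 (Exact threshold).** *Fix a rational $\gamma\in(0,1)$ and constants $1\le\alpha<2/(1-\gamma)$, $C\ge1$, and $\xi\in(0,1]$. Unless P = NP, no polynomial-time algorithm, given $\mathcal M$ and $k$, always returns a model with at most $k^CS^{1-\xi}$ states and error at most $\alpha E_k(\mathcal M)$.*

*Proof.* Choose $\epsilon$ so that $(C+1)\epsilon\le\xi$ and $\alpha<2(1-\epsilon)/(1-\gamma)$, and run the algorithm with $k=\lfloor S^\epsilon\rfloor$. Its output has at most $S^{1-\epsilon}$ states. The error is therefore at most $\alpha\eta$ in the first case of (3) and greater than $\alpha\eta$ in the second. It can be computed in polynomial time by Lemma 2 in Appendix A. ∎

At the factor $2/(1-\gamma)$, no additional state is needed. Below it, an efficient algorithm cannot even guarantee compression to $S^{1-\epsilon}$ states when $S^\epsilon$ suffice. The same threshold holds for the standard BSM: the proof of Theorem 1 applies to $d^\sim$, and Theorem 2 transfers because $d\le d^\sim$.

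## IV. Applications to Aggregation and Prediction

We next apply the construction to three related forms of model reduction.

### A. Tightness of the Aggregation Bound

The first consequence needs no complexity assumption.

**Corollary 2 (Tightness against all models).** *For $\gamma$ and $\epsilon$ as in Theorem 2, there are a constant $k_0$ and arbitrarily large deterministic MDPs with the following property. Every state is within distance $\tilde\sigma>0$ of one of $k_0$ representatives, and yet*

$$E_{S^{1-\epsilon}}(\mathcal M)\ge(1-\epsilon)\,\frac{\tilde\sigma}{1-\gamma}.$$

The proof is in Appendix C. On these MDPs, aggregation into $k_0$ states is essentially as accurate as any model with $S^{1-\epsilon}$ states.

### B. Return Prediction

The GBSM charges for every reward discrepancy. One may ask only that the model predict returns, in the spirit of value equivalence [19]. Let $\mathcal M$ be deterministic and let $\mathcal A'=\mathcal A$. Run a history-dependent policy $\pi$ in $\mathcal N$ from $u$, and replay its actions in $\mathcal M$ from $s$. Define

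$$v^{\pm}(s,u)=\sup_\pi\ \pm\,\mathbb E\sum_{t\ge0}\gamma^t\big(R(s_t,a_t)-R'(u_t,a_t)\big),\qquad v=\max\{v^+,v^-\}.$$

Thus $v$ is the largest error in the expected return of a plan generated in the model.

**Theorem 3 (Threshold for return prediction).** *For deterministic MDPs and models with the same action space, Theorems 1 and 2 remain true when $d$ is replaced by $v$ in Definition 1.*

*Proof Sketch.* The lower bound uses only two properties of the GBSM, and $(v^++v^-)/2$ has both. The full proof is in Appendix C. ∎

### C. Reduction From a Single Initial State

Following the formulation for Markov chains in [10], let $E_k(\mathcal M,s_0)$ be the infimum of $\min_u d(s_0,u)$ over models with at most $k$ states. This version is harder to approximate.

**Theorem 4 (No constant factor from one state).** *Fix $\gamma$ and $\epsilon$ as in Theorem 2 and any $C>1$. For deterministic MDPs, it is NP-hard to distinguish $E_{S^\epsilon}(\mathcal M,s_0)\le\eta$ from $E_{S^{1-\epsilon}}(\mathcal M,s_0)\ge C\eta$.*

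*Proof Sketch.* Later states no longer need accurate representatives, so all rounds of the construction can receive equal weight. The gap then grows with the number of rounds. The full proof is in Appendix C. ∎

## V. Extensions and Algorithm

The instances in Theorem 2 have as many actions as states. We now determine the effect of having fewer.

### A. Extension to Small Action Spaces

**Theorem 5 (Hardness with few actions).** *Fix a rational $\epsilon\in(0,1/2)$. For deterministic MDPs with $S=|\mathcal A|^L$, it is NP-hard to distinguish between*

$$E_{S^\epsilon}(\mathcal M)\le\eta\qquad\text{and}\qquad E_{S^{1-\epsilon}}(\mathcal M)\ge(1-\epsilon)\,\frac{2}{1-\gamma^L}\,\eta$$

*in each of the following regimes:*

*(a) the integer $L\ge1$ and the rational $\gamma\in(0,1)$ are fixed;*

*(b) $|\mathcal A|=2$ and $\gamma=1-c/L$ for a fixed rational $c>0$.*

*Proof Sketch.* Each action of the original construction is spelled out over $L$ steps, in an order that keeps both the MDP and the good model small. The full proof is in Appendix D. ∎

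Taking $c$ small in (b) rules out every constant factor for deterministic MDPs with two actions and horizon $O(\log S)$.

### B. A Matching Algorithm

For a deterministic MDP with few actions, rounding can be postponed for $\ell$ steps. This is the idea behind multi-step models [8].

> **Algorithm 1: Aggregation every $\ell$ steps**
>
> 1. Choose $k$ representatives by farthest-first selection, and let $[s]$ be a representative nearest to $s$.
> 2. Create a state $(u,\mathbf a)$ for every representative $u$ and every action word $\mathbf a$ of length less than $\ell$. Give it the rewards of the state $F(u,\mathbf a)$ reached from $u$ by $\mathbf a$.
> 3. Under action $a$, move to $(u,\mathbf aa)$ if $|\mathbf aa|<\ell$, and to $([F(u,\mathbf aa)],\varnothing)$ otherwise.

**Theorem 6 (Error of Algorithm 1).** *For a deterministic MDP with $|\mathcal A|\ge2$, Algorithm 1 returns a model with at most $2k|\mathcal A|^{\ell-1}$ states and error at most $2E_k(\mathcal M)/(1-\gamma^\ell)$.*

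*Proof.* The number of states is a geometric sum. Let $\sigma=\max_s d(s,([s],\varnothing))$. Starting from a representative $u$, the model reproduces $\ell$ rewards exactly and then rounds its state. Hence $d(u,(u,\varnothing))\le\gamma^\ell\sigma$. The covering radius is at most $2E_k(\mathcal M)$ by (4) in Appendix A, so the triangle inequality gives $\sigma\le2E_k(\mathcal M)+\gamma^\ell\sigma$. ∎

In regime (a), the choice $\ell=L$ attains the factor $2/(1-\gamma^L)$ with at most $2kS^{1-1/L}$ states. In regime (b), the choice $\ell=\lfloor(1-\epsilon)L\rfloor$ uses at most $kS^{1-\epsilon}$ states, and its factor tends to $2/(1-e^{-(1-\epsilon)c})$. Theorem 5 is therefore sharp in both regimes as $\epsilon\to0$.

## VI. Conclusion

We have determined how well an MDP can be compressed in polynomial time under the GBSM. Greedy aggregation attains the factor $2/(1-\gamma)$. Unless P = NP, neither stochastic models nor a nearly linear number of states improves this factor. The results concern the asymptotic worst case, and the degree of the polynomial in our reduction grows rapidly with the horizon. Three questions remain open.

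- *On-policy metrics:* The lower bound chooses its actions in response to the model. We do not know the threshold for Markov chains.
- *Long horizons:* We do not know whether the best factor stays linear in the horizon when the horizon is polynomial in $S$.
- *Structured MDPs:* It would be useful to identify structural conditions under which a horizon-free factor is attainable.

## Appendix A: Proof of Theorem 1

We first record that the metric can be computed exactly. The rounding argument is standard; compare [20].

**Lemma 2 (Exact computation).** *The GBSM between two MDPs is computable in time polynomial in their size and $1/(1-\gamma)$. The same holds for $d^\sim$.*

*Proof.* Let $q$ be a common denominator of all the data, and let $N=|\mathcal S||\mathcal U|$. For each pair $(s,u)$, fix actions attaining the value in (1) and an optimal coupling at a vertex of the transportation polytope. The entries of this coupling are multiples of $1/q$. Then $(\mathrm{Id}-\gamma\Omega)d$ is a vector of absolute reward differences, where $\Omega$ is a stochastic matrix of order $N$.

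The matrix $q^2(\mathrm{Id}-\gamma\Omega)$ is integral and nonsingular, and its rows have $\ell_1$ norm at most $2q^2$. By Cramer's rule, the entries of $d$ have denominators at most $(2q^2)^N$.

Each iteration of (1) solves polynomially many linear programs. Starting from zero, the $j$th iterate consists of multiples of $q^{-2j}$ and is within $\gamma^j\max|R-R'|/(1-\gamma)$ of $d$. After polynomially many iterations, continued fractions recover $d$ exactly. The proof for $d^\sim$ is identical. ∎

Assume $k<S$, since otherwise $\mathcal M$ itself can be returned. Choose $u_1$ arbitrarily, and let $u_{j+1}$ be a new state farthest from $\{u_1,\dots,u_j\}$ in the GBSM of $\mathcal M$ with itself. Let $[s]$ be a nearest point of $\{u_1,\dots,u_k\}$, and put $\tilde\sigma=\max_s d(s,[s])$.

The states $u_1,\dots,u_{k+1}$ are pairwise at distance at least $\tilde\sigma$. In any model with at most $k$ states, two of them have a common nearest state. The triangle inequality gives

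$$\tilde\sigma\le2E_k(\mathcal M).\tag{4}$$

Let $\mathcal N$ contain a copy $\bar u$ of each representative $u$. This copy has the rewards of $u$, and it moves to $\overline{[s']}$ with $s'\sim\mathbb P(\cdot|u,a)$. Put $\sigma=\max_s d(s,\overline{[s]})$. Matching equal actions and coupling $s'$ with $\overline{[s']}$ gives $d(u,\bar u)\le\gamma\sigma$. Hence $\sigma\le\tilde\sigma+\gamma\sigma$, and (4) completes the proof. ∎

## Appendix B: Proof of Theorem 2

### A. Parameters and Construction

Choose an integer $T\ge1$ and then $\zeta\in(0,1)$ such that

$$\gamma^T\le\epsilon/2,\qquad 12T^2\zeta\le\epsilon\gamma^{T+1}.\tag{5}$$

Put $\Lambda=4T$ and $\beta=\epsilon/4$, and let $r\ge1/\beta$ be a power of two. For a power of two $m\ge2$, define

$$\mathcal I_t=\{1,\dots,m\}\times\{1,\dots,r\}^{T-t},\qquad 0\le t\le T.$$

These sets are the levels of a forest: each $j\in\mathcal I_{t+1}$ has the children $(j,1),\dots,(j,r)$ in $\mathcal I_t$. Let $\mathcal I_*$ be the disjoint union of $\mathcal I_1,\dots,\mathcal I_T$, and let $\Gamma=|\mathcal I_*|$.

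A *selector* is an element $z$ of $\mathcal Z=\{1,\dots,r\}^{\mathcal I_*}$. It picks the child $(j,z_j)$ of every $j\in\mathcal I_*$. There are $B=r^\Gamma$ selectors. Take $m$ large enough that

$$\ln(1/\beta)\le2m\zeta^2,\qquad\Gamma+1\le\beta B,\tag{6}$$

and put $\theta=\beta/(\Gamma+1)$. All these parameters are constants, and $O(\cdot)$ may depend on them.

Let $G$ be an instance of Lemma 1 with vertex set $\mathcal V$, where $n=|\mathcal V|$ is a sufficiently large power of two. The construction also uses weights $w_0,\dots,w_{T-1}\in(0,1]$, which we specify later. Define

$$Y_t=\Big\{\sum_{l<t}c_lw_l:\ c_l\in\{0,1,2\}\Big\},\qquad h_t=2\sum_{l<t}w_l.$$

*States.* For $0\le t\le T$, layer $t$ consists of the triples $(t,y,x)$. Here $y\in Y_t^{\mathcal I_t}$ is a vector of *counters*, and $x\in\mathcal V^{\mathcal Z}$ is a *table* holding one vertex for each selector. There are $O(n^B)$ such states. We add absorbing sinks until the total is

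$$S=n^{B+\Gamma+1}=2^D,\qquad D=(B+\Gamma+1)\log_2n.$$

*Actions.* An action is a string of $D$ bits. It consists of a *header* $(z,Q,i,i')$, followed by a table $x'\in\mathcal V^{\mathcal Z}$, followed by unused bits. In the header, $z\in\mathcal Z$, $Q\in\mathcal V^{\mathcal I_*}$, and $i,i'\in\mathcal I_T$. The header has at most $(\Gamma+1)\log_2n$ bits once $n\ge Bm^2$. We call $Q$ *valid at layer $t$* if the vertices $Q_j$, $j\in\mathcal I_{t+1}$, are distinct and pairwise adjacent.

*Transitions.* For $t<T$, the action leads from $(t,y,x)$ to $(t+1,y',x')$, where

$$y'_j=y_{(j,z_j)}+2w_t\,\mathbf 1\{Q\text{ is valid at layer }t\text{ and }Q_j=x_z\},\qquad j\in\mathcal I_{t+1}.\tag{7}$$

Every action leads from layer $T$ to a sink.

*Rewards.* Number the actions by distinct integers $\nu(a)\in\{1,\dots,|\mathcal A|\}$, and set

$$R(s,a)=4\Lambda\,\nu(a)+p(s,a).\tag{8}$$

The *payoff* $p(s,a)$ equals $y_i-y_{i'}$ in layer $T$ and zero elsewhere, so $|p|\le2T\le\Lambda$. The first term serves only to identify the action.

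The resulting MDP $\mathcal M$ is deterministic and can be written down in polynomial time.

### B. Graphs With Small Chromatic Number

**Lemma 3 (A model whose errors do not accumulate).** *If $\chi(G)\le n^\theta$, there is a deterministic model with action space $\mathcal A$ and $O(n^{2\beta B})$ states such that every state $s$ in layer $t_0$ has a partner $u$ with*

$$d^\sim(s,u)\le\gamma^{T-t_0}\max_{t_0\le t<T}w_t.$$

*An empty maximum is zero, and the sinks have a partner at distance zero.*

*Proof.* Fix a proper coloring $\kappa$ with at most $n^\theta$ colors. A *mark* in layer $t$ is an element $\iota\in\mathcal I_t\cup\{\varnothing\}$. It will indicate the only counter that may be inaccurate. A selector $z$ *keeps* $\iota$ if $t<T$ and $\iota=(j,z_j)$ for some $j\in\mathcal I_{t+1}$. At most $B/r$ selectors keep a given mark.

The *summary* $\Sigma_\iota(x)$ of a table records the vertex $x_z$ if $z$ keeps $\iota$, and only its color $\kappa(x_z)$ otherwise. The states of the model are one sink and the tuples $(t,\hat y,\iota,\Sigma_\iota(x))$ with $\hat y\in Y_t^{\mathcal I_t}$. Their number is $O(n^{B/r+\theta B})=O(n^{2\beta B})$.

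In layer $t<T$, the model responds to an action as follows.

1. If $z$ keeps $\iota=(j_0,z_{j_0})$, the summary contains $x_z$. The model updates $\hat y$ by (7) and sets $\iota'=j_0$.
2. Otherwise it first sets $\hat y'_j=\hat y_{(j,z_j)}$ for all $j$. If $Q$ is valid and some $j_0\in\mathcal I_{t+1}$ has $\kappa(Q_{j_0})=\kappa(x_z)$, it adds $w_t$ to $\hat y'_{j_0}$ and sets $\iota'=j_0$. This $j_0$ is unique, because the vertices of a clique have distinct colors. In the remaining cases it sets $\iota'=\varnothing$.

The next state is $(t+1,\hat y',\iota',\Sigma_{\iota'}(x'))$. From layer $T$ the model moves to its sink. Its rewards are given by (8) with $\hat y$ in place of $y$.

Pair $(t_0,y,x)$ with $(t_0,y,\varnothing,\Sigma_\varnothing(x))$, and put $w=\max_{t_0\le t<T}w_t$. Along any action sequence, the model holds the summary of the true table. We claim that $\hat y$ and $y$ agree outside the mark and differ by at most $w$ at the mark.

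In case 1, both vectors receive the same increments, and the mark follows the old discrepancy. In case 2, the marked counter is discarded, so all inherited values are exact. The true increment is zero everywhere except possibly at $j_0$, where it is $0$ or $2w_t$. The model adds $w_t$ there, so the discrepancy is $w_t$. This proves the claim by induction.

The rewards therefore differ only in layer $T$. There they differ by at most $w$, since only one counter is inaccurate. The lemma follows from (2). ∎

### C. Graphs With Large Chromatic Number

Assume throughout this subsection that $\chi(G)\ge n^{1-\theta}$. Repeatedly delete an independent set of size at least $2n^\theta$, for as long as one exists. At most $n^{1-\theta}/2$ sets are deleted. The remaining vertex set $\mathcal V_0$ therefore has chromatic number at least $n^{1-\theta}/2$, and in particular

$$|\mathcal V_0|\ge n^{1-\theta}/2.$$

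Its independence number $\alpha_0$ is less than $2n^\theta$. By the Erdős–Szekeres bound [21], a subset of $\mathcal V_0$ without a $\Gamma$-clique has fewer than $\binom{\alpha_0+\Gamma-1}{\Gamma-1}\le(\alpha_0+1)^{\Gamma-1}$ vertices. Thus every subset of $\mathcal V_0$ with more than

$$\rho=(3n^\theta)^\Gamma$$

vertices contains a $\Gamma$-clique.

The next lemma constructs an action that preserves and increments a hidden counter without revealing its location.

**Lemma 4 (Hiding a counter).** *Let $t<T$. Let $X$ be uniform on $\mathcal V_0^{\mathcal Z}$, and let $U$ be any jointly distributed random variable with at most $S^{1-\epsilon}$ values. There are further random variables $Z\in\mathcal Z$, $Q\in\mathcal V^{\mathcal I_*}$, and $J\in\mathcal I_{t+1}$ such that:*

*(i) $J$ is uniform and independent of $(U,Z,Q)$;*

*(ii) with probability at least $1-2\zeta$, $Q$ is valid at layer $t$ and $Q_J=X_Z$;*

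*(iii) the law of $(X,U,(J,Z_J))$ is within total variation distance $\zeta$ of the law of $(X,U,I)$, where $I$ is uniform on $\mathcal I_t$ and independent of $(X,U)$.*

*Proof.* *Step 1: Choosing the selector.* Put $\tau=\zeta\beta/\rho$. Call $z$ *light* for $(x,u)$ if $\Pr(X_z=x_z\mid U=u)\le\tau$. Let $\mathcal G$ be the event that at least $\beta B$ selectors are light for $(X,U)$.

For fixed $u$ and $z$, at most $1/\tau$ vertices have conditional probability greater than $\tau$. For fixed $u$, at most $2^Bn^{\beta B}\tau^{-B}$ tables therefore have fewer than $\beta B$ light selectors. Every pair $(x,u)$ has probability at most $|\mathcal V_0|^{-B}$, and (6) gives $S^{1-\epsilon}\le n^{(1-3\beta)B}$. Hence, for large $n$,

$$\Pr(\mathcal G^c)\le\frac{n^{(1-3\beta)B}\,2^Bn^{\beta B}}{\tau^{B}\,|\mathcal V_0|^{B}}=O\big(n^{(-2\beta+\theta(\Gamma+1))B}\big)=O(n^{-\beta B})\le\zeta.$$

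On $\mathcal G$, draw $Z$ uniformly from the light selectors. Otherwise draw it uniformly from $\mathcal Z$.

*Step 2: Choosing a clique.* For each $u$ and $z$, define a measure on $\mathcal V_0$ by

$$\mu_{u,z}(o)=\Pr(\mathcal G,\ U=u,\ Z=z,\ X_z=o).$$

On $\mathcal G$, the selector $z$ is drawn only if it is light, and then with probability at most $1/(\beta B)$. Consequently,

$$\mu_{u,z}(o)\le\Pr(U=u)\,\frac{\tau}{\beta B}.\tag{9}$$

While the support of the measure contains a clique $K$ of size $|\mathcal I_{t+1}|$, subtract the largest multiple of $\mathbf 1_K$ that leaves it nonnegative. Each subtraction shrinks the support. Since $|\mathcal I_{t+1}|\le\Gamma$, we obtain

$$\mu_{u,z}=\sum_K\lambda_{u,z,K}\mathbf 1_K+\mu^0_{u,z},$$

where $0\le\mu^0_{u,z}\le\mu_{u,z}$ and $\mu^0_{u,z}$ is supported on at most $\rho$ vertices.

We now draw a random set $\mathbf K$, given $(X,U,Z)$. On $\mathcal G$, it equals a clique $K\ni X_Z$ with probability $\lambda_{U,Z,K}/\mu_{U,Z}(X_Z)$, and it is empty with the remaining probability. Outside $\mathcal G$, it is empty. By (9),

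$$\Pr(\mathbf K=\varnothing)\le\zeta+\sum_{u,z}\rho\,\Pr(U=u)\frac{\tau}{\beta B}=2\zeta.$$

For every $o\in K$, we have $\Pr(U=u,Z=z,\mathbf K=K,X_Z=o)=\lambda_{u,z,K}$. Given $(U,Z,\mathbf K)$ with $\mathbf K\ne\varnothing$, the vertex $X_Z$ is therefore uniform on $\mathbf K$.

*Step 3: Labeling the clique.* Draw $J$ uniformly and independently of everything above. If $\mathbf K\neq\varnothing$, let the restriction of $Q$ to $\mathcal I_{t+1}$ be a uniformly random bijection onto $\mathbf K$ subject to $Q_J=X_Z$. Set all other entries of $Q$ to one fixed vertex. If $\mathbf K=\varnothing$, set every entry to that vertex. This proves (ii).

Condition on $(U,Z,\mathbf K,J)$ with $\mathbf K\ne\varnothing$. Since $X_Z$ is uniform on $\mathbf K$, the restriction of $Q$ is uniform among all bijections onto $\mathbf K$. Thus the conditional law of $Q$ does not depend on $J$, and this is also true when $\mathbf K=\varnothing$. As $J$ is independent of $(U,Z,\mathbf K)$, we obtain (i).

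*Step 4: The law of the selected counter.* We use the entropy argument familiar from the one-way communication complexity of the index function; see [22] for that problem. Condition on a value of $(X,U)$. Then $Z$ is uniform on at least $\beta r^\Gamma$ selectors. Subadditivity of the entropy $\mathsf H$ gives

$$\sum_{j\in\mathcal I_*}\big(\ln r-\mathsf H(Z_j)\big)\le\ln(1/\beta),$$

and every summand is nonnegative. The relative entropy of $(J,Z_J)$ from the uniform law on $\mathcal I_t$ is the average of the summands with $j\in\mathcal I_{t+1}$. It is at most $\ln(1/\beta)/m\le2\zeta^2$. Pinsker's inequality and averaging over $(X,U)$ give (iii). ∎

We now iterate Lemma 4. Let $e_i$ denote the $i$th unit vector.

**Lemma 5 (Accumulation of errors).** *Let $|\mathcal U|\le S^{1-\epsilon}$, $g\in(0,1]$, and $\omega\ge0$. Suppose that $\phi:\mathcal S\times\mathcal U\to[0,\Lambda]$ has the following properties.*

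*(P1) For every $u$ and $a$, there is a distribution $\mathbb T(\cdot|u,a)$ on $\mathcal U$ such that, for all $s$,*

$$\phi(s,u)\ge g\,\mathbb E_{u'\sim\mathbb T(\cdot|u,a)}\,\phi(F(s,a),u').$$

*(P2) For all $u$, $x$, and distinct $i,i'\in\mathcal I_T$,*

$$\phi((T,h_Te_i,x),u)+\phi((T,h_Te_{i'},x),u)\ge2\omega.$$

*Then some table $x$ satisfies $\min_u\phi((0,0,x),u)\ge g^T\omega-12T^2\zeta$.*

*Proof.* Call $(X,U,I)$ *admissible for layer $t$* if $X$ is uniform on $\mathcal V_0^{\mathcal Z}$, $U$ takes values in $\mathcal U$, and $I$ is uniform on $\mathcal I_t$ and independent of $(X,U)$. Define

$$\Delta_t=\inf\ \mathbb E\,\phi((t,h_te_I,X),U),$$

where the infimum is over admissible triples. Splitting $\mathcal I_T$ into pairs and applying (P2) gives $\Delta_T\ge\omega$.

Let $t<T$, take an admissible triple, and apply Lemma 4 to $(X,U)$. Draw $X'$ uniformly from $\mathcal V_0^{\mathcal Z}$, independently of everything else. Let $a$ be the action with selector $Z$, list $Q$, and table $X'$, whose other fields are fixed. Draw $U'\sim\mathbb T(\cdot|U,a)$.

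By (i), $J$ is independent of $(U,Z,Q,X')$. The law from which $U'$ is drawn depends only on these variables, so $J$ is independent of $(X',U')$. Hence $(X',U',J)$ is admissible for layer $t+1$.

Put $s=(t,h_te_{(J,Z_J)},X)$. On the event in (ii), equation (7) gives $F(s,a)=(t+1,h_{t+1}e_J,X')$. Applying (iii), (P1), and (ii) in turn,

$$\begin{aligned}\mathbb E\,\phi((t,h_te_I,X),U)&\ge\mathbb E\,\phi(s,U)-\zeta\Lambda\\&\ge g\,\mathbb E\,\phi(F(s,a),U')-\zeta\Lambda\\&\ge g\,\mathbb E\,\phi((t+1,h_{t+1}e_J,X'),U')-3\zeta\Lambda.\end{aligned}$$

Thus $\Delta_t\ge g\Delta_{t+1}-3\zeta\Lambda$, and so $\Delta_0\ge g^T\omega-12T^2\zeta$. Taking $U$ to be a minimizer of $\phi((0,0,X),\cdot)$ proves the lemma. ∎

### D. Completion of the Proof

It remains to verify (P1) and (P2) for models with arbitrary actions and transitions.

**Lemma 6 (Identification of actions).** *Consider any deterministic MDP with rewards of the form (8), where $|p|\le\Lambda$. Let $\mathcal N$ be any model, and put $\phi=\min\{d,\Lambda\}$. Then (P1) holds with $g=\gamma$, and for all $s,s',u,a$,*

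$$\phi(s,u)+\phi(s',u)\ge\min\{\Lambda,\ |p(s,a)-p(s',a)|\}.\tag{10}$$

*Proof.* Let $b=b(u,a)$ minimize $|R'(u,b)-4\Lambda\nu(a)|$, and set $\mathbb T(\cdot|u,a)=\mathbb P'(\cdot|u,b)$. This choice does not depend on $s$.

Suppose that $d(s,u)<\Lambda$. By the first term of (1), some action at $u$ has reward within less than $\Lambda$ of $R(s,a)$. Hence $|R'(u,b)-4\Lambda\nu(a)|<2\Lambda$. By the second term, some action $a'$ has $\delta(d)((s,a'),(u,b))\le d(s,u)$, so that $|R'(u,b)-4\Lambda\nu(a')|<2\Lambda$. These two bounds force $a'=a$. Therefore

$$d(s,u)\ge|R(s,a)-R'(u,b)|+\gamma\,\mathbb E_{u'\sim\mathbb T(\cdot|u,a)}\,d(F(s,a),u').\tag{11}$$

This proves (P1) when $d(s,u)<\Lambda$, and (P1) is immediate otherwise. Likewise, (10) is immediate if either distance is at least $\Lambda$. Otherwise it follows by adding (11) for $s$ and $s'$. ∎

Now set $w_t=\gamma^t$ and $\eta=\gamma^T$.

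If $\chi(G)\le n^\theta$, Lemma 3 gives a model with error at most $\eta$ under $d^\sim$. For large $n$, it has $O(n^{2\beta B})\le S^\epsilon$ states.

If $\chi(G)\ge n^{1-\theta}$, let $\mathcal N$ be any model with at most $S^{1-\epsilon}$ states. An action whose header names $(i,i')$ has payoffs $h_T$ and $-h_T$ at the two states in (P2). Since $2h_T\le\Lambda$, Lemma 6 gives (P1) and (P2) with $g=\gamma$ and $\omega=h_T$. By Lemma 5 and (5),

$$\mathrm{err}(\mathcal M,\mathcal N)\ge\eta\Big(\frac{2(1-\gamma^T)}{1-\gamma}-\epsilon\Big)\ge(1-\epsilon)\frac{2}{1-\gamma}\,\eta.$$

Theorem 2 now follows from Lemma 1. ∎

## Appendix C: Proofs of Corollary 2 and Theorems 3 and 4

*Proof of Corollary 2.* Use the instance of Theorem 2 with $G$ consisting of an $(n-1)$-clique and an isolated vertex. For large $n$, we have $\chi(G)\ge n^{1-\theta}$, so the second inequality in (3) holds.

Let $x^0$ be the table whose entries all equal the isolated vertex. Take as representatives one sink and all states $(t,y,x^0)$. Their number does not depend on $n$.

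The table $x^0$ never causes an increment in (7). For $t<T$, the successors of $(t,y,x)$ and $(t,y,x^0)$ under a common action therefore have equal tables. Their counters differ in at most one place, by $2\gamma^t$, and all later increments agree. By (2), the two states are at distance at most $2\gamma^t\gamma^{T-t}=2\eta$. In layer $T$ the table is irrelevant. We may thus take $\tilde\sigma=2\eta$. ∎

*Proof of Theorem 3.* Between deterministic MDPs, $v$ is the largest absolute difference of returns over action sequences. It satisfies the triangle inequality, and it is computed by solving two MDPs on pairs of states. A fixed action sequence is a policy in every model, so $v(s,s')\le v(s,u)+v(s',u)$ also holds when $u$ belongs to a stochastic model. This proves (4) for $v$. The aggregated model is deterministic and satisfies $v(u,\bar u)\le\gamma\max_sv(s,\overline{[s]})$, so the upper bound follows as in Appendix A.

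For hardness, the model of Lemma 3 satisfies $v\le d^\sim$ by (2). For an arbitrary model, put $\psi=(v^++v^-)/2\le v$. Using the same policy in both suprema shows that $\psi\ge0$. For every action $a$,

$$v^\pm(s,u)\ge\pm\big(R(s,a)-R'(u,a)\big)+\gamma\,\mathbb E_{u'\sim\mathbb P'(\cdot|u,a)}\,v^\pm(F(s,a),u').$$

Adding these two inequalities gives the inequality in (P1) for $\psi$, with $g=\gamma$.

Let $s$ and $s'$ be the two states in (P2), and consider the policy that always plays one action whose header names $(i,i')$. Its true returns from $s$ and $s'$ differ by $2h_T$, so $v^+(s,u)+v^-(s',u)\ge2h_T$. Exchanging $i$ and $i'$ gives $v^+(s',u)+v^-(s,u)\ge2h_T$. Hence $\psi(s,u)+\psi(s',u)\ge2h_T$.

Since $\psi\ge0$ and $2h_T\le\Lambda$, both properties pass to $\phi=\min\{\psi,\Lambda\}$. Lemma 5 then gives the same lower bound as in Theorem 2. ∎

*Proof of Theorem 4.* Choose $T\ge C$ in (5), and set all $w_t=1$. Replace one unused sink by a state $s_0$ with zero payoff, from which an action with table $x'$ leads to $(0,0,x')$. Put $\eta=\gamma^{T+1}$.

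If $\chi(G)\le n^\theta$, add a corresponding initial state to the model of Lemma 3. Its distance from $s_0$ is at most $\eta$.

If $\chi(G)\ge n^{1-\theta}$, take any model with at most $S^{1-\epsilon}$ states. Lemmas 5 and 6 give a table $x$ with $\min_u\phi((0,0,x),u)\ge(2T-\epsilon)\gamma^T$. Applying (P1) at $s_0$ to an action that writes $x$ gives $d(s_0,u)\ge(2T-\epsilon)\eta\ge C\eta$ for every $u$. ∎

## Appendix D: Proof of Theorem 5

We prove the theorem with $(1-\epsilon)^2$ in place of the multiplier $1-\epsilon$. Applying this with $\epsilon/2$ gives the stated result.

*Parameters.* Put $g=\gamma^L$. In regime (a), $g$ is a constant, and we take $n$ to be a power of $2^L$ so that $L$ divides $D$. In regime (b), we take $L=D$, and then $g\in[e^{-2c},e^{-c}]$ for large $n$. In either regime, we can choose the constants of Appendix B so that, for every possible value of $g$,

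$$g^T\le\epsilon/2,\qquad12T^2\zeta\le\epsilon g^{T+1},\qquad g^{(\Gamma+1)/B}\ge1-\epsilon.\tag{12}$$

The first two conditions replace (5), which is not used in Lemmas 3–6. The third holds for large $m$. Set $w_t=g^t$, $\eta_0=g^T\gamma^{L-1}$, and $\eta=\eta_0/(1-\epsilon)$. These rationals have polynomial bit length.

*Construction.* The new actions are strings of $D/L$ bits. A *round* of $L$ new actions spells one action of Appendix B. The state records its position in the round and the following data.

- Until the header is complete, it holds the old state $(t,y,x)$ and the header bits read so far.
- Once the header is complete, it computes $y'$ by (7) and discards both the header and $x$. It then holds $t$, $y'$, and the bits of $x'$ read so far. In round $T$, it holds only the payoff.

Unused bits are not stored. The payoff is delivered on the last step of round $T$, and the rewards have the form (8) for the new actions. There are $O(Dn^{B+\Gamma})$ states, and we add sinks until $S=2^D=|\mathcal A|^L$.

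*Small chromatic number.* Convert the model of Lemma 3 in the same way. It knows the new mark as soon as the header is complete, so it can summarize each entry of $x'$ immediately after reading it. Besides a summary, it stores only a partial header or one partial entry. For large $n$, its number of states is

$$O(Dn^{2\beta B+\Gamma})=O(Dn^{3\beta B})\le S^\epsilon.$$

Pair each true state with the model state that has the same position, counters, partial input, and stored payoff, together with an empty mark and the corresponding summary. Suppose that this state lies $l<L$ steps into round $t$. The payoff is then discounted by $\gamma^{(T-t)L+L-1-l}$.

If the header is complete, only rounds after $t$ can introduce a discrepancy. By the invariant in Lemma 3, the payoff error is at most $g^{t+1}$, so the distance is at most $\eta_0\gamma^{L-l}\le\eta$.

If the header is incomplete, the payoff error is at most $g^t$, and $l\le L(\Gamma+1)/B$. By (12), the distance is at most $\eta_0\gamma^{-l}\le\eta$.

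*Large chromatic number.* Take any model with at most $S^{1-\epsilon}$ states, and restrict $\phi=\min\{d,\Lambda\}$ to the sinks and the states at the start of a round. Applying Lemma 6 at each of the $L$ steps gives (P1) for whole rounds, with factor $g$. The resulting distribution depends only on the initial model state and the word spelled.

For (P2), feed both states the first $L-1$ symbols of a word whose header names $(i,i')$. The distribution of the model state is the same for both. Applying (10) to the last symbol gives (P2) with $\omega=\gamma^{L-1}h_T$.

Since $\eta_0\ge g^{T+1}$, Lemma 5 and (12) yield

$$\mathrm{err}(\mathcal M,\mathcal N)\ge\eta_0\Big(\frac{2(1-g^T)}{1-g}-\epsilon\Big)\ge(1-\epsilon)^2\frac{2}{1-\gamma^L}\,\eta.$$

This completes the proof. ∎
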